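\documentclass[preprint,3p,authoryear,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}

\begin{document}

\begin{frontmatter}

\title{On optimal funding ratio barriers: a short proof by means of a penalty at ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a fund whose assets and liabilities are correlated geometric Brownian motions, where the assets grow faster than the liabilities and more slowly than the discount rate. \citet{ACHW23} showed that dividends are optimally paid at a barrier on the funding ratio (i) when a solvency constraint applies and ruin is possible, and (ii) when ruin must be prevented by capital injections with proportional costs. We give a short, self-contained proof of both theorems.

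The solvency constraint is replaced by a penalty at ruin. When the constraint binds, the barrier at the solvency level is optimal for a suitable penalty. It is also the admissible strategy that is ruined first, so it stays optimal when the penalty is removed. Both theorems then follow from the classical It\^o formula and rescalings of one explicit concave function, without local times or estimates on the non-smooth value function.
\end{abstract}

\begin{keyword}
Optimal dividends \sep Solvency constraint \sep Capital injections \sep Funding ratio \sep Penalty at ruin

MSC classes: 93E20 \sep 91G70 \sep 91B30
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation and main contributions}

A company that distributes surplus must weigh what its shareholders receive now against its ability to meet its liabilities later. \citet{GeSh03} studied this question for assets and liabilities that follow correlated geometric Brownian motions. They proposed to pay out whatever exceeds a barrier on the funding ratio, and \citet{DeScGo09} proved that this is optimal.

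\citet[Theorems 2.5 and 3.5]{ACHW23} added solvency requirements. Suppose that the drifts of liabilities and assets and the discount rate satisfy $\mu_L<\mu_A<\delta$, and that ruin occurs at a funding ratio $\alpha_0>0$. Their two results are as follows.
\begin{enumerate}
\item[(i)] If no dividend may leave the ratio below a level $\alpha_1>\alpha_0$, then the barrier $\max\{\beta_0^*,\alpha_1\}$ is optimal, where $\beta_0^*$ is the unconstrained optimal barrier.
\item[(ii)] If ruin must be prevented by injections that cost $\kappa>1$ per unit, then it is optimal to reflect the ratio at $\alpha_0$ and at an upper level $\beta_2^*$.
\end{enumerate}
The one-dimensional counterparts are due to \citet{Pau03} for (i) and to \citet{ShLeGa84} for (ii). Other relevant references are \citet[with a choice between rescue and ruin]{LoZe08}, \citet[with that choice and a solvency constraint]{LiLi20}, \citet[with a solvency constraint and random liquidation]{AvWoZh26}, and \citet[necessary and sufficient conditions, without a constraint]{Saa26}.

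The difficulty in (i) is that the value function is not twice differentiable when the constraint binds. The proofs of \citet{ACHW23}, \citet{LiLi20} and \citet{AvWoZh26} all verify optimality with that function. They therefore need an extension of It\^o's formula, and separate checks of the variational inequalities for a binding and for a slack constraint. Taking the liabilities as num\'eraire reduces the dimension but leaves these steps in place.

In this paper we do not verify the constrained value function at all. The proof of (i) consists of two observations.
\begin{enumerate}
\item Every barrier $\beta\ge\beta_0^*$ is optimal if ruin carries a suitable penalty $\lambda(\beta)\ge0$. The certificate is a rescaling of one fixed concave $\mathscr{C}^2$ function $v$.
\item The barrier at $\alpha_1$ is ruined no later than any admissible strategy, so it bears the largest expected penalty.
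\end{enumerate}
A strategy that is best after paying the largest penalty is also best before paying it. Another rescaling of $v$ proves (ii), and both optimal barriers are read off the same function:
\[
v(\alpha_0/\beta_0^*)=0,\qquad v'(\alpha_0/\beta_2^*)=\kappa .
\]
Existence and uniqueness of these levels, and all the gradient inequalities, come from the sign of $v''$.

The paper is organised as follows. Section \ref{S:process} sets up the dynamics. Sections \ref{S:solv} and \ref{S:inj} prove (i) and (ii), respectively, and Section \ref{S:num} gives a numerical example. The appendix shows that the usual integrability convention for injections entails no loss.

\begin{remark}
Terminal payments at ruin and the smooth fit condition appear in \citet{ShLeGa84}. \citet{HeJu15} and \citet{HeJuMo18} use such a penalty as a Lagrange multiplier for a constraint on the expected discounted lifetime, and match barriers with multipliers. The first observation above is the version of their idea for the present model. Our contribution is to combine it with the second observation, which makes it apply to the pathwise constraint of \citet{Pau03}; we have not seen this done elsewhere. The proof of (ii) is the classical smooth fit argument, shortened by the reuse of $v$.
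\end{remark}

\subsection{The asset and liability processes}\label{S:process}

Let $W_1,W_2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. Put $W_L=\rho W_1+\sqrt{1-\rho^2}\,W_2$ with $\rho\in(-1,1)$. The uncontrolled assets and liabilities satisfy
\[
dX_1=X_1(\mu_A\,dt+\sigma_A\,dW_1),\qquad dX_2=X_2(\mu_L\,dt+\sigma_L\,dW_L),
\]
with $\sigma_A,\sigma_L>0$ and initial values $x_1,x_2>0$. The funding ratio $Y=X_1/X_2$ starts at $y=x_1/x_2\ge\alpha_0>0$. Throughout, the discount rate $\delta>0$ satisfies $\mu_L<\mu_A<\delta$, and we write
\[
\mu=\mu_A-\mu_L,\qquad r=\delta-\mu_L,\qquad \tilde\sigma^2=\sigma_A^2+\sigma_L^2-2\rho\sigma_A\sigma_L .
\]
Thus $0<\mu<r$ and $\tilde\sigma^2>0$.

A strategy $\pi=(D,E)$ consists of the cumulative dividends $D$ and injections $E$. Both are adapted, c\`adl\`ag and non-decreasing, and vanish at time $0-$. Integrals $\int_0^t$ include both endpoints. As in the proofs of \citet{ACHW23}, the controlled assets solve
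\[
dX_1^\pi=X_1^\pi(\mu_A\,dt+\sigma_A\,dW_1)-dD+dE,\qquad X_1^\pi(0-)=x_1 .
\]
By the product rule, $X_1^\pi=Z^\pi X_1$. The controlled funding ratio is therefore
\begin{equation}\label{E:Z}
Y^\pi=Z^\pi Y,\qquad\text{where}\quad Z^\pi(t)=1-\int_0^t\frac{d(D-E)(s)}{X_1(s)} .
\end{equation}

The discounted liabilities $\Lambda(t)=e^{-\delta t}X_2(t)$ form a geometric Brownian motion with drift $-r<0$. Hence $\Lambda$ is a positive supermartingale that tends to $\Lambda(\infty)=0$. Its supremum $\Lambda^*$ is integrable, since $\PP(\Lambda^*>kx_2)=k^{-1-2r/\sigma_L^2}$ for $k\ge1$.

Define
\[
\LL f(u)=\tfrac12\tilde\sigma^2u^2f''(u)+\mu uf'(u)-rf(u).
\]
The quadratic $\frac12\tilde\sigma^2\zeta(\zeta-1)+\mu\zeta-r$ is negative at $0$ and at $1$, so its roots satisfy $\zeta_1<0<1<\zeta_2$. The powers $u^{\zeta_1}$ and $u^{\zeta_2}$ solve $\LL f=0$.

\begin{lemma}\label{L:ito}
Let $f\in\mathscr{C}^2(0,\infty)$, and let $\overline{f'}(s)$ be the average of $f'$ between $Y^\pi(s-)$ and $Y^\pi(s)$, or its value there if the two coincide. As long as $Y^\pi\ge\alpha_0$,
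\begin{equation}\label{E:ito}
\Lambda(t)f(Y^\pi(t))+\int_0^te^{-\delta s}\,\overline{f'}\,d(D-E)=x_2f(y)+\int_0^t\Lambda\,\LL f(Y^\pi)\,ds+M(t),
\end{equation}
where $M$ is a continuous local martingale with $M(0)=0$. If $Y^\pi$ is also bounded above by a constant, then $M$ is a martingale.
\end{lemma}

\begin{proof}
The function $F(x_1,x_2)=x_2f(u)$, with $u=x_1/x_2$, has partial derivatives
\[
F_1=f'(u),\qquad F_2=f(u)-uf'(u),\qquad x_1^2F_{11}=x_2^2F_{22}=-x_1x_2F_{12}=x_2u^2f''(u).
\]
It\^o's formula for $e^{-\delta t}F(X_1^\pi,X_2)$ therefore gives the drift $\Lambda\,\LL f(Y^\pi)$ and
\[
dM=\Lambda\big[\sigma_AY^\pi f'(Y^\pi)\,dW_1+\sigma_L\big(f(Y^\pi)-Y^\pi f'(Y^\pi)\big)\,dW_L\big].
\]
The control contributes $-e^{-\delta s}\,\overline{f'}\,d(D-E)$, where at a jump we use the fundamental theorem of calculus. If $Y^\pi$ is bounded, the integrands of $M$ are bounded by a multiple of $\Lambda$, and $\E\int_0^t\Lambda^2ds<\infty$.
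\end{proof}

By localisation and Fatou's lemma, $\E M(t)\le0$ whenever $M$ is bounded below on $[0,t]$ by an integrable random variable. We use this without further comment.

\section{Optimal dividends under a solvency constraint}\label{S:solv}

\subsection{Model formulation}

In this section $E=0$, and ruin occurs at $\tau^\pi=\inf\{t\ge0:Y^\pi(t)\le\alpha_0\}$. Fix $\alpha_1>\alpha_0$. A strategy is admissible, written $\pi\in\Pi_R$, if
\begin{equation}\label{E:constraint}
\int_0^{\tau^\pi}\mathbf{1}_{\{Y^\pi(s)<\alpha_1\}}\,dD(s)=0 .
\end{equation}
In particular no payment causes ruin. Thus $Y^\pi\ge\alpha_0$ up to and including $\tau^\pi$, and $Y^\pi(\tau^\pi)=\alpha_0$ if $\tau^\pi<\infty$. Suppressing the initial state, we set
\[
J_R(\pi)=\E\int_0^{\tau^\pi}e^{-\delta s}dD(s),\qquad \Phi(\pi)=\E\,\Lambda(\tau^\pi).
\]
The aim is to maximise $J_R$ over $\Pi_R$. The auxiliary quantity $\Phi(\pi)$ is the expected present value of a penalty equal to the liabilities at ruin.

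\subsection{Verification lemma with a penalty at ruin}

The whole paper rests on the function
\begin{equation}\label{E:v}
v(u)=\begin{cases}
\dfrac{1}{\zeta_2-\zeta_1}\Big(\dfrac{\zeta_2-1}{\zeta_1}\,u^{\zeta_1}+\dfrac{1-\zeta_1}{\zeta_2}\,u^{\zeta_2}\Big),&0<u\le1,\\[2ex]
u-1+\mu/r,&u>1.
\end{cases}
\end{equation}

\begin{lemma}\label{L:v}
The function $v$ belongs to $\mathscr{C}^2(0,\infty)$ and satisfies $\LL v(u)=-(r-\mu)(u-1)^+$. On $(0,1]$, its derivative decreases strictly from $\infty$ to $1$. It has exactly one zero $u_0$, and $u_0<1$.
\end{lemma}

\begin{proof}
On $(0,1]$ we have $\LL v=0$ and
\[
v'(u)=\frac{(\zeta_2-1)u^{\zeta_1-1}+(1-\zeta_1)u^{\zeta_2-1}}{\zeta_2-\zeta_1},\qquad
v''(u)=\frac{(\zeta_2-1)(1-\zeta_1)}{\zeta_2-\zeta_1}\big(u^{\zeta_2-2}-u^{\zeta_1-2}\big).
\]
So $v'(0+)=\infty$, $v''<0$ on $(0,1)$, $v'(1)=1$ and $v''(1)=0$. The equation $\LL v(1)=0$ then gives $v(1)=\mu/r$, so the two branches join in a $\mathscr{C}^2$ way. For $u>1$ we get $\LL v(u)=\mu u-r(u-1)-\mu=-(r-\mu)(u-1)$. Finally, $v$ is strictly increasing, with $v(0+)=-\infty$ and $v(1)>0$.
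\end{proof}

For $\beta>\alpha_0$ put $v_\beta(u)=\beta v(u/\beta)$ and $\lambda(\beta)=-v_\beta(\alpha_0)$. By scaling,
\begin{equation}\label{E:vbeta}
v_\beta'(u)=v'(u/\beta)\ge1,\qquad \LL v_\beta(u)=-(r-\mu)(u-\beta)^+\le0 .
\end{equation}

\begin{lemma}\label{L:ver}
For every $\beta>\alpha_0$ and $\pi\in\Pi_R$, we have $J_R(\pi)-\lambda(\beta)\Phi(\pi)\le x_2v_\beta(y)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau^\pi$. Up to $\tau$ we have $v_\beta(Y^\pi)\ge-\lambda(\beta)$, so \eqref{E:ito} and \eqref{E:vbeta} give
\[
\int_0^{t\wedge\tau}e^{-\delta s}dD-\lambda(\beta)\Lambda(t\wedge\tau)\le x_2v_\beta(y)+M(t\wedge\tau).
\]
The left side is at least $-|\lambda(\beta)|\Lambda^*$, so $\E M(t\wedge\tau)\le0$. Take expectations and let $t\to\infty$, using monotone and dominated convergence.
\end{proof}

\subsection{The value of a barrier strategy}

For $\beta\ge\alpha_1$, the barrier strategy $\pi^\beta$ is defined through \eqref{E:Z} by
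\[
Z^{\pi^\beta}(t)=\min\Big\{1,\ \frac{\beta}{\max_{s\le t}Y(s)}\Big\},\qquad dD=-X_1\,dZ^{\pi^\beta}.
\]
It pays $(x_1-\beta x_2)^+$ at time $0$. Afterwards it is continuous, keeps the ratio at or below $\beta$, and pays only when the ratio equals $\beta$. Hence it is admissible.

\begin{lemma}\label{L:barrier}
Let $\beta\ge\alpha_1$. If $f\in\mathscr{C}^2(0,\infty)$ satisfies $\LL f=0$ on $[\alpha_0,\beta]$ and $f'(\beta)=1$, then
\[
J_R(\pi^\beta)+f(\alpha_0)\Phi(\pi^\beta)=x_2f(y\wedge\beta)+(x_1-\beta x_2)^+ .
\]
\end{lemma}

\begin{proof}
The initial payment reduces the claim to the case $y\le\beta$. With $\tau=\tau^{\pi^\beta}$, identity \eqref{E:ito} then reads
\[
\Lambda(t\wedge\tau)f\big(Y^{\pi^\beta}(t\wedge\tau)\big)+\int_0^{t\wedge\tau}e^{-\delta s}dD=x_2f(y)+M(t\wedge\tau),
\]
and the last term is a martingale. The first term is dominated by a multiple of $\Lambda^*$ and tends to $f(\alpha_0)\Lambda(\tau)$. Take expectations and let $t\to\infty$.
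\end{proof}

The choice $f=v_\beta$ shows that $\pi^\beta$ attains the bound of Lemma \ref{L:ver}:
\begin{equation}\label{E:attain}
J_R(\pi^\beta)-\lambda(\beta)\Phi(\pi^\beta)=x_2v_\beta(y).
\end{equation}
The choice $f=g/g'(\beta)$, with $g(u)=(u/\alpha_0)^{\zeta_2}-(u/\alpha_0)^{\zeta_1}$, gives the formula of \citet{GeSh03}:
\begin{equation}\label{E:closed}
J_R(\pi^\beta)=x_2\,\frac{g(y\wedge\beta)}{g'(\beta)}+(x_1-\beta x_2)^+ .
\end{equation}

\subsection{The optimal barrier}

Solving $v(u_0)=0$ in \eqref{E:v}, we define
\begin{equation}\label{E:beta0}
\beta_0^*=\frac{\alpha_0}{u_0}=\alpha_0\left(\frac{\zeta_1(\zeta_1-1)}{\zeta_2(\zeta_2-1)}\right)^{\frac{1}{\zeta_2-\zeta_1}}>\alpha_0 .
\end{equation}
Since $v$ is increasing, $\lambda(\beta_0^*)=0$ and $\lambda(\beta)>0$ for $\beta>\beta_0^*$. The next lemma allows us to remove the penalty.

\begin{lemma}\label{L:first}
For every $\pi\in\Pi_R$, we have $\tau^{\pi^{\alpha_1}}\le\tau^\pi$ almost surely, and hence $\Phi(\pi)\le\Phi(\pi^{\alpha_1})$.
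\end{lemma}

\begin{proof}
Fix a path and a finite $t\le\tau^\pi$, and put $c=Z^{\pi^{\alpha_1}}(t)\le1$. Suppose that $Z^\pi(t)<c$. As $Z^\pi$ is non-increasing from $Z^\pi(0-)=1$, the measure $-dZ^\pi=dD/X_1$ gives mass at least $c-Z^\pi(t)>0$ to the interval $\{s\le t:Z^\pi(s)<c\}$. On that interval $Y^\pi(s)<cY(s)\le\alpha_1$, which contradicts \eqref{E:constraint}.

Therefore $Y^{\pi^{\alpha_1}}\le Y^\pi$ up to and including $\tau^\pi$, and the ruin times are ordered as claimed. The inequality for $\Phi$ follows by optional sampling of the positive supermartingale $\Lambda$.
\end{proof}

\begin{theorem}\label{T:solv}
Let $\mu_L<\mu_A<\delta$ and $0<\alpha_0<\alpha_1$. For every initial state with $x_1/x_2\ge\alpha_0$, the barrier strategy at $\beta_1^*=\max\{\beta_0^*,\alpha_1\}$ maximises $J_R$ over $\Pi_R$. The optimal value is \eqref{E:closed} with $\beta=\beta_1^*$.
\end{theorem}

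\begin{proof}
Let $\beta=\beta_1^*$ and $\pi\in\Pi_R$. Lemma \ref{L:ver} and \eqref{E:attain} give
\[
J_R(\pi^\beta)-J_R(\pi)\ \ge\ \lambda(\beta)\big(\Phi(\pi^\beta)-\Phi(\pi)\big).
\]
Either $\beta=\beta_0^*$ and the first factor on the right vanishes, or $\beta=\alpha_1>\beta_0^*$ and both factors are non-negative.
\end{proof}

\section{When ruin is prevented by capital injections}\label{S:inj}

\subsection{Model formulation}

Fix $\kappa>1$. There is now no solvency constraint, and a strategy must keep $Y^\pi(t)\ge\alpha_0$ for all $t\ge0$. Its value is
\[
J_{CI}(\pi)=\limsup_{t\to\infty}\E N^\pi(t),\qquad N^\pi(t)=\int_0^te^{-\delta s}\,d(D-\kappa E)(s).
\]
We write $\Pi_{CI}$ for the set of such strategies with
\begin{equation}\label{E:finite}
\E\int_0^te^{-\delta s}dE(s)<\infty\quad\text{for all }t .
\end{equation}
If \eqref{E:finite} fails, then $\E N^\pi(t)$ is $-\infty$ or undefined for all large $t$ (see \ref{A:int}), so nothing is lost. \citet{ACHW23} also rule out simultaneous jumps of $D$ and $E$. Our optimal strategy has none, and its competitors may have them.

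\subsection{The doubly reflected strategy}

We use the two-sided reflection map \citep[Section 2.4]{Har85}. Let $a<b$, and let $w$ be a continuous path with $w(0)\in[a,b]$. Then there is a unique pair of continuous non-decreasing paths $k_a,k_b$, starting at $0$, such that $w+k_a-k_b$ stays in $[a,b]$, and $k_a$ and $k_b$ increase only when this path is at $a$ and at $b$, respectively. The pair depends on $w$ in a non-anticipating way.

Given $\beta>\alpha_0$, apply this to $a=\log\alpha_0$, $b=\log\beta$ and $w=\log(z_0Y)$, where $z_0=\min\{1,\beta/y\}$. Put $Z=z_0e^{k_a-k_b}$. The strategy $\pi^{\beta,\alpha_0}$ pays $(x_1-\beta x_2)^+$ at time $0$, and continues with $dD=ZX_1\,dk_b$ and $dE=ZX_1\,dk_a$. By \eqref{E:Z}, its funding ratio is $ZY\in[\alpha_0,\beta]$. It pays only at $\beta$ and injects only at $\alpha_0$.

\begin{lemma}\label{L:double}
The strategy $\pi^{\beta,\alpha_0}$ belongs to $\Pi_{CI}$. If $v_\beta'(\alpha_0)=\kappa$, then its value is $x_2v_\beta(y)$.
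\end{lemma}

\begin{proof}
Write $\pi=\pi^{\beta,\alpha_0}$. Since $v_\beta'=1$ above $\beta$, we may assume $y\le\beta$. For $f(u)=(u-\beta)^2$, the control integral in \eqref{E:ito} equals $2(\beta-\alpha_0)\int_0^te^{-\delta s}dE$. All other terms are integrable, so \eqref{E:finite} holds. For $f=v_\beta$ with $v_\beta'(\alpha_0)=\kappa$, the identity reads
\[
\Lambda(t)v_\beta(Y^\pi(t))+N^\pi(t)=x_2v_\beta(y)+M(t).
\]
Here $M$ is a martingale, $v_\beta(Y^\pi)$ is bounded, and $\E\Lambda(t)=x_2e^{-rt}\to0$.
\end{proof}

\subsection{The optimal barriers}

By Lemma \ref{L:v}, exactly one $\beta=\beta_2^*>\alpha_0$ satisfies $v'(\alpha_0/\beta)=\kappa$, that is,
\begin{equation}\label{E:beta2}
(\zeta_2-1)\Big(\frac{\beta}{\alpha_0}\Big)^{1-\zeta_1}+(1-\zeta_1)\Big(\frac{\beta}{\alpha_0}\Big)^{1-\zeta_2}=\kappa(\zeta_2-\zeta_1).
\end{equation}
Up to a non-zero factor, this is the equation that defines $\beta_2^*$ in \citet{ACHW23}.

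\begin{theorem}\label{T:inj}
Let $\mu_L<\mu_A<\delta$, $\alpha_0>0$ and $\kappa>1$. For every initial state with $x_1/x_2\ge\alpha_0$, the doubly reflected strategy $\pi^{\beta_2^*,\alpha_0}$ maximises $J_{CI}$ over $\Pi_{CI}$. The optimal value is $x_2v_{\beta_2^*}(x_1/x_2)$.
\end{theorem}

\begin{proof}
Let $\beta=\beta_2^*$ and $\pi\in\Pi_{CI}$. By Lemma \ref{L:v}, $1\le v_\beta'\le\kappa$ on $[\alpha_0,\infty)$. Hence \eqref{E:ito} and \eqref{E:vbeta} give
\[
N^\pi(t)-\lambda(\beta)\Lambda(t)\le x_2v_\beta(y)+M(t).
\]
On $[0,t]$ the left side is at least $-\kappa\int_0^te^{-\delta s}dE-|\lambda(\beta)|\Lambda^*$, so $\E M(t)\le0$. Thus
\[
\E N^\pi(t)\le x_2v_\beta(y)+\lambda(\beta)x_2e^{-rt},
\]
and $J_{CI}(\pi)\le x_2v_\beta(y)$. By Lemma \ref{L:double}, this bound is attained.
\end{proof}

\begin{remark}\label{R:sign}
The optimal value at $y=\alpha_0$ is negative exactly when $\beta_2^*>\beta_0^*$, that is, when $\kappa>v'(u_0)$. Lemma 3.1 of \citet{ACHW23} assumes a non-negative value function, and so does not apply as stated to such costs. The proof above needs no sign condition.
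\end{remark}

\begin{remark}
Both optimal strategies are unique up to the time of ruin. Let $\beta$ be the optimal barrier of either problem. The upper bounds discard the non-decreasing process
\[
A(t)=(r-\mu)\int_0^t\Lambda\,(Y^\pi-\beta)^+ds+\int_0^te^{-\delta s}\big(\overline{v_\beta'}-1\big)dD+\int_0^te^{-\delta s}\big(\kappa-\overline{v_\beta'}\big)dE,
\]
where the last term is absent in Section \ref{S:solv}. Keeping it shows that $\pi$ falls short of the optimum by at least $\E A(\tau^\pi)$ in Section \ref{S:solv}, and by at least $\E A(\infty)$ here. So $A$ vanishes for an optimal $\pi$.

The first term and right-continuity then give $Y^\pi\le\beta$. Since $v_\beta'$ is strictly decreasing on $(0,\beta]$, the measure $dD$ is carried by $\{Y^\pi(s-)\ge Y^\pi(s)=\beta\}$, and $dE$ by $\{Y^\pi(s-)=Y^\pi(s)=\alpha_0\}$. The only possible jump is therefore the payment of the initial excess. After it, $\log Y^\pi$ solves the one-sided or two-sided reflection problem, whose solution is unique.
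\end{remark}

\section{Numerical illustration}\label{S:num}

We take the first parameter set of \citet{ACHW23}: $\mu_A=0.05$, $\mu_L=0.04$, $\delta=0.055$, $\sigma_A=0.03$, $\sigma_L=0.01$, $\rho=0.5$, $\alpha_0=1$, $\alpha_1=1.3$ and $(x_1,x_2)=(1.2,1)$. Then $\zeta_1\approx-29.05$, $\zeta_2\approx1.475$ and $\beta_0^*\approx1.263$, so the constraint binds. It selects the same barrier as a penalty of $\lambda(1.3)\approx0.83$ per unit of liabilities at ruin. Formula \eqref{E:closed} gives the value $0.775$, close to their simulated $0.774$.

With injections at cost $\kappa=1.05$, equation \eqref{E:beta2} gives $\beta_2^*\approx1.061$. The threshold in Remark \ref{R:sign} is $v'(u_0)\approx18.2$.

\appendix

\section{The integrability convention}\label{A:int}

This appendix is not used in the proofs above. It shows that \eqref{E:finite} excludes no strategy with a well-defined value greater than $-\infty$. The argument uses the familiar fact that trading under proportional costs cannot gain while the price stays in a narrow band.

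Let $Y^\pi\ge\alpha_0$ at all times, fix $t$, and suppose that $\E[N^\pi(t)^-]<\infty$. We show that $\E\int_0^te^{-\delta s}dE<\infty$. Drop the superscript $\pi$, and put $S(s)=e^{-\delta s}X_1(s)$ and $U=N+\kappa SZ$.

For $a>0$ let $\theta=\inf\{s\ge0:U(s)<-a\}$. On $\{\theta\le t\}$, the event that $S/S(\theta)$ stays in $[\kappa^{-1/2},\kappa^{1/2}]$ during $[\theta,\theta+t]$ has conditional probability $p>0$ given $\mathcal{F}_\theta$, where $p$ is a constant independent of $a$. On this event, $m=\kappa^{1/2}S(\theta)$ satisfies $S\le m\le\kappa S$, so $dN\le-m\,dZ$ on $(\theta,t]$. Since $Z>0$,
\[
N(t)\le N(\theta)+mZ(\theta)\le U(\theta)\le-a .
\]
Hence $p\,\PP(\inf_{s\le t}U(s)<-a)\le\PP(N(t)\le-a)$. Integrating over $a$ shows that $U$ is bounded below on $[0,t]$ by an integrable random variable.

Now \eqref{E:ito} with $f(u)=\kappa u$, for which $\LL f\le0$, gives
\[
U(s)+(\kappa-1)\int_0^se^{-\delta z}dD(z)\le\kappa x_1+M(s),\qquad s\le t .
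\]
Thus $\E M(t)\le0$, and $\int_0^te^{-\delta s}dD$ is integrable. Then so is $\kappa\int_0^te^{-\delta s}dE\le\int_0^te^{-\delta s}dD+N(t)^-$. \qed

\end{document}
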